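# The Price of Nearly Free Arms in Pairwise Pure Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

In cost-aware pairwise pure exploration, Wu et al. (2025) identify $T^*\log(1/\delta)$ as the optimal cost as $\delta\to0$. Their framework includes regret as a cost, in which case the best arm is free. This work determines how closely any strategy can approach that value at finite confidence. Write $L=\log(1/\delta)$. For identifying the best $m\ge2$ of $K$ Gaussian arms with $L\gtrsim\log^3K$, the optimal worst-case ratio between regret and $T^*L$ is
$$1+\Theta\big(\min\{1,(m^2/L)^{1/3}\}\big),$$
and it tends to exactly $2$ when $1\ll L\ll m^2$. The asymptotic regime therefore begins only at $\delta=e^{-\Theta(m^2)}$. For Bernoulli arms, the ratio before that point can be unbounded. More generally, a second-order term of order $L^{2/3}$ is unavoidable in a Gaussian pairwise task if and only if some answer fails to determine the best arm. The obstacle is that a free arm cannot be told apart from a nearly free one. A new algorithm, RAHE (**R**egret-**A**ware **H**edged **E**xploration), gives the matching upper bounds.

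## 1 INTRODUCTION

Research on multi-armed bandits has two standard objectives, regret minimization and pure exploration (Lattimore and Szepesvári, 2020). Wu et al. (2025) connect them. Their learner answers a question that can be settled by comparing arms, such as finding the best arm, the best $m$ arms or the ranking, and it pays an arm-specific cost for each pull. They prove the lower bound $T^*\mathrm{kl}(\delta,1-\delta)$ and approach it as $\delta\to0$ with the algorithm CAET, which heavily oversamples arms of zero cost. Taking the sub-optimality gaps as costs turns the cumulative cost into regret.

Two issues are invisible in this limit. First, the gaps are not observed, so the learner must infer which arms are free. Second, the gaps share the unknown largest mean, so one slightly better arm raises the cost of all the others at once. This work shows that these issues limit every possible refinement of CAET. The contributions are as follows.

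- We prove lower bounds above $T^*L$. The excess is $\Omega(T^*L^{2/3})$ for every Gaussian task that does not determine the best arm. For best-$m$ identification with $1\ll L\ll m^2$, the regret must be $(2-o(1))T^*L$ on some instance. For Bernoulli arms and $K=m+1$, the factor is $\Omega(\log(m^2/L))$.
- We design RAHE, a $\delta$-PAC algorithm for all Gaussian pairwise tasks. It estimates the square roots of the gaps and mixes the resulting allocation with one that ignores costs.
- For best-$m$ identification, RAHE matches the constant $2$, the exponent $2/3$ and the dependence on $m$, with no logarithmic loss.
- The $L^{2/3}$ lower bound also holds with just two arms when costs are observed with Gaussian noise.

## 2 RELATED WORKS

The asymptotic theory of **best arm identification (BAI)** is due to Garivier and Kaufmann (2016). Kanarios et al. (2024) add positive arm-specific costs, and Wu et al. (2025) add zero costs and pairwise tasks.

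On **identification with small regret**, the closest other work is Yang et al. (2026). They find the asymptotically minimal regret of BAI and show that attaining it takes $\omega(L)$ samples. Other combinations of the two objectives appear in Zhang and Ying (2023) and Nouli et al. (2026). These works concern the best arm. Our results show that BAI is among the tasks where the $L^{2/3}$ term is absent.

At **finite confidence**, upper bounds for asymptotically optimal algorithms are given by Degenne et al. (2019) and Poiani et al. (2025). Lower bounds with unit costs exhibit terms that do not grow with $L$. Relative to $T^*$, these are at most logarithmic for the best arm and the best $m$ arms (Simchowitz et al., 2017; Aronow et al., 2026), and of order up to $K$ for combinatorial families (Chen et al., 2017). The loss found here grows with $L$ and remains a constant factor until $L$ is of order $m^2$. Wagenmaker and Foster (2023) make the related point, for structured regret minimization, that learning an optimal allocation can itself be expensive.

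Several **tools** are borrowed. Hiding one better arm is the minimax argument of Auer et al. (2002). Our estimate of the largest mean uses MOSS (Audibert and Bubeck, 2009), and our best-$m$ routine is a racing procedure as in Kaufmann and Kalyanakrishnan (2013). Lemma 2 rests on the convexity underlying the variational norms of Micchelli et al. (2013).

## 3 PROBLEM FORMULATION

### 3.1 Bandits with Gaps as Costs

An instance is a vector $\mu\in(0,1)^K$ of distinct means. Rewards are Gaussian with unit variance unless stated to be Bernoulli, and $d(x,y)$ is the KL divergence between the laws with means $x$ and $y$. A pull of arm $a$ costs $\Delta_a=\mu_*-\mu_a$, where $\mu_*=\max_a\mu_a$. Only the reward is observed.

### 3.2 The Pairwise Pure Exploration Problem

Following Wu et al. (2025), a *pairwise task* $\mathcal G$ partitions the rankings of the arms into at least two nonempty classes. Class $i$ consists of the rankings that place $a$ above $b$ for every $(a,b)$ in a set $\mathcal I_i$. We delete pairs implied by transitivity. The answer $\varphi(\mu)$ is the class containing the ranking of $\mu$, and $\mathcal I(\mu)=\mathcal I_{\varphi(\mu)}$.

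**Definition 1 (Contenders).** Call $a$ a *parent* of $b$ in class $i$ if $(a,b)\in\mathcal I_i$. The set $W_i$ of *contenders* consists of the arms with no parent. Let $u_i(b)$ be the number of parents of $b$ in $W_i$, and set
$$\bar\kappa=\max_{i,\ b\notin W_i}u_i(b)\,(|W_i|-1).$$
Let $\underline\kappa$ be the same maximum, restricted to arms $b$ whose parents are all contenders.

The contenders are the arms that could be best, given the answer. By acyclicity, every class has a non-contender whose parents are all contenders. Hence $\underline\kappa=\bar\kappa=0$ if every answer determines the best arm, and $\underline\kappa\ge1$ otherwise.

**Example 1.** BAI and ranking identification have $\underline\kappa=\bar\kappa=0$.

**Example 2.** Best-$m$ identification has $\underline\kappa=\bar\kappa=m(m-1)$.

**Example 3.** Finding the best arm in each of $J$ groups that partition the arms has $\underline\kappa=\bar\kappa=J-1$.

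### 3.3 Regret-Aware Pure Exploration with Fixed Confidence

A strategy is $\delta$-PAC if, on every instance, its stopping time $\tau$ is almost surely finite and it errs with probability at most $\delta$. Its regret is $R(\mu)=\sum_a\Delta_a\mathbb E_\mu N_a$, where $N_a$ counts the pulls of $a$ up to $\tau$.

For a cost vector $\mathbf c$, the constant of Wu et al. (2025) can be written in terms of pull counts as
$$T^*(\mathbf c,\mu)=\inf\Big\{\sum_a c_an_a:\ n\ge0,\ \ n_ad(\mu_a,x)+n_bd(\mu_b,x)\ge1\ \ \forall (a,b)\in\mathcal I(\mu),\ \forall x\Big\}.$$
Put $T^*=T^*(\mu)=T^*(\Delta,\mu)$. We study
$$\rho=\inf_{\delta\text{-PAC strategies}}\ \ \sup_{\mu:\ T^*(\mu)\le(KL)^5}\ \frac{R(\mu)}{T^*(\mu)L}.$$
The cap on $T^*$ excludes the separate iterated-logarithm effect of vanishing gaps (Farrell, 1964). It only makes the lower bounds stronger.

**Preliminaries and Notations.** Throughout, $L\ge2$. The symbols $c_0,C,L_0$ denote positive universal constants, and $C$ may change between occurrences.

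The *support* consists of the arms appearing in $\mathcal I(\mu)$. For $(a,b)\in\mathcal I(\mu)$, let $g_{ab}=\mu_a-\mu_b$. Let $g_a$ be the smallest such difference involving $a$, and let $g_{\min}=\min_ag_a$. For Gaussian arms, substituting $v_a=1/n_a$ gives
$$T^*=\min_{v\in V}F(\Delta,v),\qquad F(\mathbf c,v)=\sum_a\frac{c_a}{v_a},\qquad V=\{v\ge0:\ v_a+v_b\le g_{ab}^2/2\ \ \forall(a,b)\in\mathcal I(\mu)\}.\tag{1}$$
Sums involving $v_a$ or $g_a$ run over the support, and $0/0=0$. Every $v\in V$ has $v_a\le g_a^2/2$, and every non-contender $b$ has $\Delta_b\ge g_b$. Therefore
$$\sum_a\frac{\Delta_a}{g_a^2}\le\frac{T^*}2,\qquad \sum_{b\notin W_{\varphi(\mu)}}\frac1{g_b}\le\frac{T^*}2,\qquad g_{\min}\ge\frac2{T^*}.\tag{2}$$

## 4 LOWER BOUND

**Theorem 1 (Lower Bound).** *Let $L\ge L_0$.*

*(a) For every Gaussian pairwise task with $\underline\kappa\ge1$,*
$$\rho\ge1+c_0\min\{1,(\underline\kappa/L)^{1/3}\}.$$

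*(b) For Gaussian best-$m$ identification with $2\le m<K$,*
$$\rho\ge2-C(L/m^2)^{1/6}-C/\sqrt L.$$

*(c) For Bernoulli best-$m$ identification with $K=m+1$ and $m^2\ge CL$,*
$$\rho\ge c_0\log(m^2/L).$$

**Proof sketch.** Take $m$ almost tied best arms, and one arm below them at a distance normalized to $1$. To come within a factor $1+\theta$ of $T^*L$, a strategy must pull each top arm about $L/\theta$ times.

Now raise one unknown top arm by about $\sqrt{\theta/L}$. The strategy does not notice in time, and its other top pulls cost about $m\sqrt{L/\theta}$. This balances the excess $\theta L$ at $\theta^3=m^2/L$. When $L\ll m^2$, the hidden cost dominates, and the best compromise samples both sides of each comparison equally. The complete proof is in Appendix A. ∎

The hard instances depend on $\delta$, so Theorem 1 is consistent with asymptotic optimality on each fixed instance.

## 5 RAHE ALGORITHM

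RAHE runs in epochs $k=1,2,\dots$, each using fresh samples. For a large universal constant $A$, epoch $k$ sets
$$\ell=\lceil A\log(2^kKL)\rceil,\qquad \beta=L+400\ell,\qquad \eta=2\sqrt{\ell/\beta}\le\tfrac1{10},\qquad \beta'=\beta\Big(\frac{1+\eta}{1-\eta}\Big)^2 .$$
It runs in *hedged mode* if $C_1\bar\kappa^{1/3}\le L^{1/3}$ and in *flat mode* otherwise. The universal constant $C_1\ge2$ is fixed in Appendix C.

### 5.1 Sampling Rule

The subroutine $\mathrm{Price}(W,B)$ takes a set $W$ of arms and a positive integer $B$. It has two stages.

- Run MOSS on $W$ for $|W|B^2$ rounds. Let $\hat\mu_*$ be the average of all collected rewards, clipped to $[0,1]$.
- For each $a\in W$, draw new rewards $X_1,X_2,\dots$ until $\sum_{s\le n}(\hat\mu_*-X_s)\ge B$ or $n=B^2$. Call the final count $N'_a$ and return $\hat\Delta_a=B/N'_a$.

An epoch has four steps.

**Step 1 (Locate).** Run $\mathrm{Price}([K],200\ell2^k)$. Let $\bar\mu_a$ be the second-stage sample mean of $a$, and let $r_a=\sqrt{2\ell/N'_a}$. Select an answer $i$ such that
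$$\bar\mu_a-r_a-\bar\mu_b-r_b\ge2^{-k}\qquad\text{for all }(a,b)\in\mathcal I_i.$$
If there is none, move to the next epoch. For best-$m$ identification, this step is replaced by the cheaper routine in Appendix C.2.

**Step 2 (Measure).** All pairs in $\mathcal I_i$ start open. In round $n$, pull each arm that belongs to an open pair. Write $\hat\mu_{a,n}$ for the mean of the first $n$ rewards of $a$ in Steps 2 and 4. Close $(a,b)$ when
$$\hat\mu_{a,n}-\hat\mu_{b,n}\ge\sqrt{\beta/n},$$
and record this difference as $\hat g_{ab}$. If a pair is still open after $\lfloor2\beta4^k\rfloor$ rounds, move to the next epoch.

Define $\hat g_a$ and $\hat V$ from the $\hat g_{ab}$ as in Section 3.3. Put $\hat H=\sum_a\hat g_a^{-2}$ and $v^0_a=\hat g_a^2/4$, so that $v^0\in\hat V$.

**Step 3 (Hedge).** In flat mode, set $v=v^0$. In hedged mode, put $w=|W_i|$ and
$$t=\max\{\eta,(\bar\kappa/\beta)^{1/3}\}\le\tfrac12 .$$

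- If $w=1$, give the contender $\hat\Delta_a=0$. Otherwise obtain the contenders' $\hat\Delta_a$ from $\mathrm{Price}(W_i,B)$ with $B=\big\lceil(\beta\hat H/(tw))^{1/2}\big\rceil$.
- For each non-contender $b$, fix a path in $\mathcal I_i$ from a contender $a$ to $b$. Let $\hat\Delta_b$ be $\hat\Delta_a$ plus the sum of $\hat g$ along the path.
- Let $\hat v$ minimize $F(\hat\Delta,\cdot)$ on $\hat V$, and set $v=(1-t)\hat v+tv^0$.

**Step 4 (Verify).** Pull each arm $a$ of the support until it has at least $n_a=\lceil\beta'/v_a\rceil$ rewards from Steps 2 and 4 together.

The weight $t$ limits the oversampling of arms that look free, as $1-\alpha$ does in CAET. Unlike CAET, RAHE does not round small estimated costs to zero.

### 5.2 Stopping and Decision Rules

After Step 4, RAHE stops and outputs $i$ if
$$\hat\mu_{a,n_a}-\hat\mu_{b,n_b}>\sqrt{2\beta(1/n_a+1/n_b)}\qquad\text{for all }(a,b)\in\mathcal I_i.\tag{3}$$
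Otherwise it starts the next epoch.

## 6 UPPER BOUND

### 6.1 Learning the Costs

Spending regret of order $B$ on an arm determines $\sqrt{\Delta_a}$ to accuracy $B^{-1/2}$, whatever the size of the gap.

**Lemma 1.** *Suppose $W$ contains the best arm and $w=|W|\ge2$.*

*(i) $\mathrm{Price}(W,B)$ has expected regret at most $84wB$.*

*(ii) For each $a\in W$, $\ \mathbb E(\hat\Delta_a^{1/2}-\Delta_a^{1/2})^2\le C/B$.*

*(iii) For $\ell\ge2$, with probability at least $1-(w+1)e^{-\ell}$, all $a\in W$ satisfy $\hat\Delta_a\le2\Delta_a+6\ell/B$.*

The hedged allocation is stable under errors in these square roots.

**Lemma 2.** *Let $e_a=(\hat\Delta_a^{1/2}-\Delta_a^{1/2})^2$. In hedged mode,*
$$F(\Delta,v)\le\frac{\min_{v'\in\hat V}F(\Delta,v')}{(1-t)^2}+\frac{3F(e,v^0)}t .$$

Both lemmas are proved in Appendix B.

### 6.2 Optimality at Finite Confidence

**Theorem 2 (Upper Bound).** *For every Gaussian pairwise task, RAHE is $\delta$-PAC. On every instance, with $\Lambda=\log(KLT^*)$,*
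$$R(\mu)\le T^*\Big(L+\min\{L,\ C\bar\kappa^{1/3}L^{2/3}\}+C\sqrt{L\Lambda}+CK\Lambda\Big).$$
*For best-$m$ identification, $K\Lambda$ is replaced by $\Lambda^2$.*

**Proof sketch.** In units of $T^*$, hedging costs about $tL$. Buying the cost estimates and paying for their errors together cost about $\sqrt{\bar\kappa L/t}$. These terms balance at $t=(\bar\kappa/L)^{1/3}$. Flat mode loses a factor of at most about $2$, by (2). The complete proof is in Appendix C. ∎

## 7 DISCUSSION ON SPECIAL CASES

On the instances that define $\rho$, we have $\Lambda\le6\log(KL)$. If $L\ge\log^3K$, then $\sqrt{L\Lambda}+\Lambda^2\le CL^{2/3}$. Theorems 1 and 2 therefore give the following.

**Corollary 1 (Best $m$ arms).** *For Gaussian arms, $2\le m<K$ and $L\ge\max\{L_0,\log^3K\}$,*
$$c_0\min\{1,(m^2/L)^{1/3}\}\le\rho-1\le C\min\{1,(m^2/L)^{1/3}\}.$$
*In this range, $\rho\to1$ if and only if $L/m^2\to\infty$. If $L\to\infty$ and $L/m^2\to0$, then $\rho\to2$.*

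For a fixed task, the same theorems give a dichotomy.

**Corollary 2 (All pairwise tasks).** *Fix a Gaussian pairwise task and let $\delta\to0$. If every answer determines the best arm, then $\rho\le1+O(\sqrt{\log L/L})$. Otherwise,*
$$c_0\,\underline\kappa^{1/3}\le\liminf L^{1/3}(\rho-1)\le\limsup L^{1/3}(\rho-1)\le C\,\bar\kappa^{1/3}.$$

Thus full ranking approaches its lower bound faster than identification of the best two arms does.

Wu et al. (2025) also consider costs sampled from distributions with nonnegative means. The same exponent appears there, even for BAI. The proof is in Appendix A.4.

**Proposition 1 (Noisy costs).** *Consider Gaussian BAI with two arms, where a pull of $a$ also reveals an independent $\mathcal N(c_a,1)$ cost and $\mathbf c\in[0,1]^2$ is unknown. Let $L\ge L_0$ and $\mu=(3/4,1/4)$. For every $\delta$-PAC strategy, some $\mathbf c$ makes its expected cost at least $T^*(\mathbf c,\mu)(L+c_0L^{2/3})$.*

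## 8 CONCLUSIONS

When regret is the cost, learning which arms are free limits how well any strategy can exploit them. For the best $m$ Gaussian arms, this work determines the limiting loss, the confidence at which it disappears, and its subsequent rate of decay.

Three questions remain open. We have no matching upper bounds for Bernoulli rewards or noisy costs. For tasks with $\underline\kappa\ll\bar\kappa$, the exponent is determined but the order of its coefficient is not. Finally, we have not optimized the universal constants, and our $L_0$ is large.

# Supplementary Material

## A LOWER BOUND

### A.1 Two Change-of-Measure Lemmas

The first lemma bounds *truncated* pull counts. Unlike ordinary expected counts, these can be transferred to a nearby instance.

**Lemma 3.** *Consider a $\delta$-PAC strategy for Gaussian arms. Let $(a,b)\in\mathcal I(\mu)$ and $g\ge g_{ab}$, and put $x=g^2N_a/(2L)$ and $y=g^2N_b/(2L)$. For every $\theta\in(0,1)$,*
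$$\mathbb E_\mu y\ge1-\frac2{\sqrt L},\qquad \theta^2\,\mathbb E_\mu\min\{x,2/\theta\}+(1-\theta)^2\,\mathbb E_\mu y\ge1-\frac4{\sqrt L}.$$

**Proof.** By continuity, assume $g>g_{ab}$. For any $\theta\in[0,1)$, there is an instance $\lambda$ with $\lambda_a<\lambda_b$ that differs from $\mu$ only at $a$ and $b$, by at most $\theta g$ and $(1-\theta)g$ respectively. Its answer differs from $\varphi(\mu)$.

Let $\Gamma$ be the log-likelihood ratio of $\mu$ to $\lambda$ at time $\tau$, and put
$$I=\tfrac12N_a(\mu_a-\lambda_a)^2+\tfrac12N_b(\mu_b-\lambda_b)^2\le L\big(\theta^2x+(1-\theta)^2y\big).$$
For $q>1$, the variable $\exp(q\Gamma-q(q-1)I)$ is the stopped value of a nonnegative $\mathbb P_\lambda$-martingale started at $1$. Its mean is therefore at most $1$.

Fix $0<s<L$, and let $\mathcal A$ be the event that $I\le s$ and the output is $\varphi(\mu)$. Then $\mathbb P_\lambda(\mathcal A)\le\delta$. Hölder's inequality with $q=\sqrt{L/s}$ gives
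$$\mathbb P_\mu(\mathcal A)=\mathbb E_\lambda[e^\Gamma\mathbf 1_{\mathcal A}]\le e^{(q-1)s}\delta^{1-1/q}=e^{-(\sqrt L-\sqrt s)^2}\le e^{-(L-s)^2/(4L)}.$$
Adding the error probability under $\mu$ and integrating over $s$ yields
$$\mathbb E_\mu(L-I)_+\le L\delta+\sqrt{\pi L}\le2\sqrt L.$$
Thus $D_\theta=(1-\theta^2x-(1-\theta)^2y)_+$ has mean at most $2/\sqrt L$. Taking $\theta=0$ proves the first claim.

The second claim follows from the pathwise inequality
$$\theta^2\min\{x,2/\theta\}+(1-\theta)^2y\ge1-D_\theta-D_0 .$$
This is immediate when $x\le2/\theta$. Otherwise the left side is at least $2\theta+(1-\theta)^2-D_0\ge1-D_0$. ∎

**Lemma 4.** *Let $W$ be a set of $w$ arms. For $j\in W$, let $\mu^j$ differ from $\mu$ only at $j$, with $d(\mu_j,\mu^j_j)\le d_0$. For an integer $n\ge1$, put $Z=\min\{n,\sum_{a\in W}N_a\}$. Then some $j\in W$ satisfies*
$$\mathbb E_{\mu^j}\sum_{a\in W\setminus\{j\}}N_a\ \ge\ \Big(1-\frac1w\Big)\mathbb E_\mu Z-n\sqrt{\frac{nd_0}{2w}} .$$

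**Proof.** Let $\sigma$ be the earlier of $\tau$ and the $n$-th pull in $W$, and let $N_j(\sigma)$ count the pulls of $j$ up to $\sigma$. The KL divergence between the histories up to $\sigma$ under $\mu$ and $\mu^j$ is at most $d_0\mathbb E_\mu N_j(\sigma)$.

The variable $Z-N_j(\sigma)$ depends only on that history, lies in $[0,n]$, and is at most $\sum_{a\in W\setminus\{j\}}N_a$. By Pinsker's inequality,
$$\mathbb E_{\mu^j}[Z-N_j(\sigma)]\ge\mathbb E_\mu[Z-N_j(\sigma)]-n\sqrt{d_0\mathbb E_\mu N_j(\sigma)/2}.$$
Average over $j$, using Jensen's inequality and $\sum_jN_j(\sigma)=Z\le n$. ∎

### A.2 Proof of Theorem 1(a) and (b)

**The instances.** Choose a class and an arm $b$ attaining $\kappa=\underline\kappa$. Let $W$ be the contenders and $U\subseteq W$ the parents of $b$, with sizes $w$ and $u$. Then $\kappa=u(w-1)$.

Fix $\theta\in(0,1)$ and $\gamma\in(0,u]$. Set $g=1/(33K^3L)$ and $\epsilon=\gamma g/u$, and let $\zeta>0$ be sufficiently small in terms of all other parameters. Define $\mu$ as follows.

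- The contenders have distinct means in $(3/4-\zeta,3/4)$.
- Arm $b$ has mean $3/4-g$.
- The remaining means are distinct multiples of $1/(4K)$ in $(0,1/4]$, ordered consistently with the class.

For $j\in W$, obtain $\mu^j$ by raising arm $j$ to $3/4+\epsilon$. All these instances belong to the chosen class.

To bound $T^*$, take any $s\in(0,1)$. In (1), use $v_a=s(g-\zeta)^2/2$ on $U$, use $v_b=(1-s)(g-\zeta)^2/2$, and use $1/(64K^2)$ elsewhere. This is feasible, because every pair outside $U\times\{b\}$ has difference at least $1/(4K)$. Arms outside $U\cup\{b\}$ contribute at most $64K^3<2/(gL)$. Optimizing $s$ and taking $\zeta$ small gives
$$\frac g2T^*(\mu)\le1+\frac1L,\qquad \frac g2T^*(\mu^j)\le\big(\sqrt{1+\gamma/u}+\sqrt\gamma\big)^2+\frac1L.\tag{4}$$
In particular, every instance has $T^*\le330K^4L\le(KL)^5$.

**The trade-off.** Fix a strategy, and let $r$ be its largest ratio $R/(T^*L)$ on these instances. Put
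$$X=\frac1u\sum_{a\in U}\mathbb E_\mu\min\Big\{\frac{g^2N_a}{2L},\frac2\theta\Big\},\qquad Y=\mathbb E_\mu\frac{g^2N_b}{2L}.$$
Under $\mu$ we have $\Delta_b\ge g-\zeta$. So (4) and Lemma 3 give
$$Y\le r(1+2/L),\qquad \theta^2X+(1-\theta)^2Y\ge1-4/\sqrt L.\tag{5}$$

Apply Lemma 4 with $d_0=\epsilon^2$ and $n=\lceil4uL/(\theta g^2)\rceil\le5uL/(\theta g^2)$. Here $\mathbb E_\mu Z\ge2uLX/g^2$. Under $\mu^j$, every other contender costs at least $\epsilon$ per pull. Arm $b$ costs at least $g$, and its count is bounded below by Lemma 3 at $\mu^j$, with $(1+\gamma)g$ in place of $g$. Thus, for some $j$,
$$\frac g{2L}R(\mu^j)\ge\gamma\Big[\Big(1-\frac1w\Big)X-4\gamma\sqrt{\frac L{\theta^3\kappa}}\Big]+\frac{1-2/\sqrt L}{(1+\gamma)^2}.\tag{6}$$

**Part (a).** Take $\theta=10^{-4}\min\{1,(\kappa/L)^{1/3}\}$ and $\gamma=1600\theta^2$. For $L\ge L_0$ we have $\theta\ge8/\sqrt L$.

Suppose $r\le1+\theta/2$. Then (5) gives $Y\le1+\theta$. Since $(1-\theta)^2(1+\theta)\le1-\theta$, it also gives $X\ge1/(2\theta)$. The bracket in (6) is therefore at least
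$$\frac1{4\theta}-\frac{6400}\theta\sqrt{L\theta^3/\kappa}\ge\frac1{8\theta}.$$
So the right side of (6) is at least $200\theta+1-\theta/4-2\gamma\ge1+199\theta$. Meanwhile, (4) gives $gT^*(\mu^j)/2\le1+82\theta$. The ratio of these bounds exceeds $1+\theta/2$, a contradiction.

**Part (b).** Here $u=w=m$ and $\kappa\ge m^2/2$. We may assume $L\le\kappa$ and $r\le2$, since otherwise the claim is trivial. Take $\theta=1/2$ and $\gamma=(\kappa/L)^{1/3}\in[1,m]$.

By (5), $X\ge2-20/\sqrt L$. Also $X/m\le4/\sqrt\gamma$ and $\gamma\sqrt{L/\kappa}=1/\sqrt\gamma$. The bracket in (6) is thus at least $2-20/\sqrt L-16/\sqrt\gamma$. By (4), $gT^*(\mu^j)/2\le\gamma(1+6/\sqrt\gamma)$. Hence
$$r\ge2-20/\sqrt L-28(L/\kappa)^{1/6}.\qquad∎$$

### A.3 Proof of Theorem 1(c)

Put $p=(L/m^2)^{1/6}$, $h=\log(1/p)$ and $\epsilon=1/(mp)=p^2/\sqrt L$. By hypothesis, $p$ is below a small universal constant. Let $\mu$ have $m$ distinct means in $(1-p-\zeta,1-p)$ and one arm $b$ with mean $p$. Obtain $\mu^j$ by raising top arm $j$ to $1-p+\epsilon$.

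If $q\ge1-2p$ and $q'\le2p$, then every $x\in(0,1)$ satisfies
$$\frac3h\,d(q,x)+\frac3{\sqrt p}\,d(q',x)\ge1 .$$
Indeed, for $x\le\sqrt p$ we have $d(q,x)\ge(1-2p)h/2-\log2\ge h/3$. For $x\ge\sqrt p$ we have $d(q',x)\ge d(2p,\sqrt p)\ge\sqrt p/3$. By the symmetry $x\mapsto1-x$, the inequality also holds with the two weights exchanged. For small $\zeta$, it follows that
$$T^*(\mu)\le\frac3h+\frac{3m\zeta}{\sqrt p}\le\frac4h,\qquad T^*(\mu^j)\le\frac{3m(\epsilon+\zeta)}h+\frac3{\sqrt p}\le\frac4{ph}.$$
Both are below $(KL)^5$.

Fix a top arm $a$. Moving the means of $a$ and $b$ to $0.49$ and $0.51$ changes the answer. Each pull of these two arms multiplies the likelihood ratio of $\mu$ to this alternative by at most $e$. Therefore
$$\mathbb P_\mu(N_a+N_b\le L/2)\le\delta+e^{L/2}\delta\le\tfrac12,$$
and so $\mathbb E_\mu\min\{N_a,L/2\}+\mathbb E_\mu N_b\ge L/4$.

If $\mathbb E_\mu N_b\ge L/8$, then $R(\mu)\ge L/16$, and the ratio at $\mu$ is at least $h/64$.

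Otherwise, apply Lemma 4 to the top arms with $n=\lceil mL/2\rceil\le mL$. We have $\mathbb E_\mu Z\ge mL/8$. The bound $d(q,q')\le(q-q')^2/(q'(1-q'))$ permits $d_0=16\epsilon^2/p=16p^3/L$. For some $j$,
$$R(\mu^j)\ge\epsilon mL\Big(\frac1{16}-\sqrt{8p^3}\Big)\ge\frac L{32p}.$$
The ratio at $\mu^j$ is then at least $h/128$. Since $h=\frac16\log(m^2/L)$, both cases prove the claim. ∎

### A.4 Proof of Proposition 1

Take $g=1/2$, $\theta=10^{-4}L^{-1/3}$ and $\gamma=1600\theta^2$. The cost vectors $(0,1)$ and $(\gamma,1)$ have $T^*=8$ and $T^*=8(1+40\theta)^2$ respectively. Lemma 3 holds for each fixed cost vector, because the cost observations do not enter its likelihood ratio.

Suppose the ratio at $(0,1)$ is at most $1+\theta/2$. As in part (a), $x=N_1/(8L)$ satisfies $\mathbb E\min\{x,2/\theta\}\ge1/(2\theta)$.

Stop at the earlier of $\tau$ and pull number $\lceil16L/\theta\rceil$ of arm 1. Up to that time, the KL divergence between the two models is at most $17L\gamma^2/(2\theta)<10^{-4}$. Pinsker's inequality gives $\mathbb Ex\ge1/(4\theta)$ under $(\gamma,1)$.

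The expected cost there is at least $8L(400\theta+1-2/\sqrt L)$, so its ratio exceeds $1+\theta/2$. ∎

## B PROOFS OF SECTION 6.1

### B.1 Proof of Lemma 1

On $w$ arms with 1-subgaussian rewards and horizon $n$, MOSS has expected regret at most $39\sqrt{wn}+\sum_a\Delta_a$ (Lattimore and Szepesvári, 2020, Theorem 9.1). The first stage thus has expected regret at most $40wB$. Its average noise has law $\mathcal N(0,1/(wB^2))$. Hence
$$\mathbb E|\hat\mu_*-\mu_*|\le41/B,\qquad \mathbb P\big(\hat\mu_*>\mu_*+\sqrt{2\ell}/B\big)\le e^{-\ell}.\tag{7}$$

Condition on $\hat\mu_*$ and fix $a\in W$. Write $N=N'_a$ and $D=\hat\mu_*-\mu_a\in[-1,1]$. Then $|D_+-\Delta_a|\le|\hat\mu_*-\mu_*|$. The second-stage sum after $j$ pulls is $Dj+M_j$, where $M$ is a standard Gaussian random walk.

**Part (i).** The largest absolute value among the first $B^2$ increments of $M$ has mean at most $B$. Wald's identity therefore gives $D_+\mathbb EN\le B+1+B\le3B$. Also,
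$$\Delta_aN\le D_+N+B^2|\hat\mu_*-\mu_*|.$$
By (7), the second stage costs at most $44B$ per arm in expectation.

**Part (ii).** Fix $z\ge1$. Suppose first that $\sqrt{B/N}>\sqrt{D_+}+z/\sqrt B$. Then
$$N<n:=B\big/\big(\sqrt{D_+}+z/\sqrt B\big)^2\le B^2,$$
so the sum reached $B$ before time $n$. Consequently
$$\max_{j\le n}M_j\ge B-D_+n\ge\sqrt B\big(\sqrt B-\sqrt{D_+n}\big)=z\sqrt n .$$
By the Gaussian maximal inequality, this has probability at most $e^{-z^2/2}$.

Suppose next that $\sqrt{B/N}<\sqrt{D_+}-z/\sqrt B$. Then $D>0$ and $N>n:=B/(\sqrt D-z/\sqrt B)^2\ge1$. The sum is below $B$ at time $\lfloor n\rfloor$, so
$$-M_{\lfloor n\rfloor}>Dn-B-1\ge\sqrt B\big(\sqrt{Dn}-\sqrt B\big)-1\ge(z-1)\sqrt n .$$
This has probability at most $e^{-(z-1)^2/2}$.

Integrating the two tails gives $\mathbb E(\sqrt{B/N}-\sqrt{D_+})^2\le C/B$. Finally, $(\sqrt{D_+}-\sqrt{\Delta_a})^2\le|\hat\mu_*-\mu_*|$, and (7) proves (ii).

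**Part (iii).** Use the first tail with $z=\sqrt{2\ell}$ for each arm, together with (7). Outside these $w+1$ events,
$$B/N\le2D_++4\ell/B\le2\Delta_a+6\ell/B.\qquad∎$$

### B.2 Proof of Lemma 2

Let $\Psi=F(e,v^0)$. Apply $(x+y)^2/(r+s)\le x^2/r+y^2/s$ in each coordinate. For every $v'\in\hat V$, this gives
$$F\big(\Delta,(1-t)v'+tv^0\big)\le\frac{F(\hat\Delta,v')}{1-t}+\frac\Psi t.$$
The same inequality holds with $\Delta$ and $\hat\Delta$ exchanged.

Let $v^*$ minimize $F(\Delta,\cdot)$ on $\hat V$. Since $\hat V$ is convex, the exchanged inequality yields
$$F(\hat\Delta,\hat v)\le F\big(\hat\Delta,(1-t)v^*+tv^0\big)\le\frac{F(\Delta,v^*)}{1-t}+\frac\Psi t .$$
Substitute this into the first inequality with $v'=\hat v$, and use $t\le1/2$. ∎

## C PROOF OF THEOREM 2

### C.1 Good Events and Correctness

Any pair closed in Step 2 has $\hat g_{ab}^2\ge4^{-k}/2$. Also $1/t\le1/\eta\le\beta$. Inspecting the four steps shows that epoch $k$ always uses at most $P_k=CK4^k\beta^2$ pulls.

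Draw all rewards in advance, with separate sequences for Step 1, for Step 3, and for Steps 2 and 4 together. Let $\mathcal E_k$ be the event that the following hold.

- In Step 1 (its second stage, or the racing routine), the mean of the first $s\le P_k$ rewards of each arm is within $\sqrt{2\ell/s}$ of its expectation.
- If Step 1 calls Price, the conclusion of Lemma 1(iii) holds for that call.
- For all $a\ne b$ and $s,s'\le P_k$,
$$|\hat\mu_{a,s}-\hat\mu_{b,s'}-(\mu_a-\mu_b)|\le\sqrt{2\ell(1/s+1/s')}.\tag{8}$$

This event is independent of the rewards of Step 3. By a union bound, it fails with probability at most $p_k=CK^2P_k^2e^{-\ell}$.

Put $Q=2^kKL\ge8$. Then $P_k\le P_{k+1}\le CA^2Q^4$, so $p_kP_{k+1}\le CA^6Q^{14-A}$. Fix $A$ large enough that
$$p_kP_{k+1}\le2^{-k}.\tag{9}$$

A wrong output requires (3) to hold for a pair with $\mu_a<\mu_b$. By a union bound over pairs and sample sizes, this happens in epoch $k$ with probability at most $K^2P_k^2e^{-\beta}\le\delta2^{-k}$. The total error probability is at most $\delta$.

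### C.2 Locating the Answer

Let $k^*=\lceil\log_2(2T^*)\rceil$. Then $k^*\le C\Lambda$, and $\ell\le C\Lambda$ in every epoch $k\le k^*$.

**Lemma 5.** *On $\mathcal E_k$, if Step 1 selects an answer, then that answer is correct and $g_{\min}\ge2^{-k}$. If $k\ge k^*$, it does select one.*

**Proof for general tasks.** The first claim follows from the confidence intervals. For $k\ge k^*$, the parameter $B=200\ell2^k$ is at least $200\ell T^*$. By Lemma 1(iii) and (2), every arm in the support satisfies
$$r_a^2=\frac{2\ell\hat\Delta_a}B\le\frac{4\ell\Delta_a}B+\frac{12\ell^2}{B^2}\le\frac{g_a^2}{64}.$$
For each pair of the true class, the left side of the test is then at least $g_{ab}-2r_a-2r_b\ge g_{ab}/2\ge2^{-k}$. ∎

By Lemma 1(i), the expected regret of Step 1, summed over $k\le k^*$, is at most $CKT^*\Lambda$.

**The routine for best-$m$ identification.** All arms start active. In round $n\le8\ell4^k$, pull each active arm and put $r_n=\sqrt{2\ell/n}$. Let $m'$ be $m$ minus the number of arms accepted so far. Let $y$ and $z$ be the $m'$-th and $(m'+1)$-th largest active sample means.

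- If $y-z\ge4r_n$, select the accepted arms together with the $m'$ leading active arms.
- Otherwise, accept the arms with sample mean above $y+2r_n$, reject those below $z-2r_n$, and deactivate both groups.

If the rounds run out, move to the next epoch.

**Proof of Lemma 5 for this routine.** Let $\mu_{(j)}$ be the $j$-th largest mean. On $\mathcal E_k$, we claim that accepted arms have means above $\mu_{(m)}$ and rejected arms have means below $\mu_{(m+1)}$. While this holds, $y$ and $z$ are within $r_n$ of these two values, so the next acceptances and rejections preserve it.

A selection is therefore correct, and it implies $g_{\min}\ge2r_n\ge2^{-k}$. A selection occurs once $g_{\min}\ge6r_n$. By (2), this happens in time when $k\ge k^*$. ∎

In a round without selection we have $g_{\min}<6r_n$, so every arm with $g_a>10r_n$ is deactivated. On $\mathcal E_k$, arm $a$ is thus pulled at most $200\ell/g_a^2+1$ times. By (2), the regret of this routine on the good events, summed over $k\le k^*$, is at most $CT^*\Lambda^2$.

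### C.3 Measuring and Verifying

Suppose $\mathcal E_k$ holds and Step 1 selects an answer. By (8), the difference observed in round $n$ of Step 2 is within $\eta\sqrt{\beta/n}$ of $g_{ab}$. The pair therefore closes by round
$$\lceil(1+\eta)^2\beta/g_{ab}^2\rceil\le2\beta/g_{ab}^2\le2\beta4^k,$$
and
$$|\hat g_{ab}-g_{ab}|\le\eta\hat g_{ab}.\tag{10}$$

Whatever happens in Step 3, $v\in\hat V$. Hence $n_a\ge2\beta'/\hat g_a^2\ge2\beta/g_a^2$, so Step 2 has used at most $n_a$ pulls of arm $a$. Steps 2 and 4 together have regret at most
$$\beta'F(\Delta,v)+T^*/2,\tag{11}$$
where (2) bounds the cost of rounding.

For a pair $(a,b)$, put $\sigma=\sqrt{2(1/n_a+1/n_b)}\le\hat g_{ab}/\sqrt{\beta'}$. By (8) and (10), the left side of (3) is at least
$$g_{ab}-\sigma\sqrt\ell\ge\sigma\big((1-\eta)\sqrt{\beta'}-\sqrt\ell\big)=\sigma\sqrt\beta\,(1+\eta/2).$$
So RAHE stops in this epoch. In particular, an epoch $k>k^*$ is reached with probability at most $p_{k-1}$, which proves almost sure termination.

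### C.4 Regret of the Successful Epoch

Continue under the same event, and condition on all rewards except those of Step 3. By (1), (2) and (10),
$$\min_{v'\in\hat V}F(\Delta,v')\le(1+\eta)^2T^*,\qquad F(\Delta,v^0)\le2(1+\eta)^2T^*.\tag{12}$$

**Flat mode.** By (11) and (12), the regret of Steps 2–4 is at most
$$T^*(2\beta+C\eta\beta)\le T^*\big(2L+C\sqrt{L\ell}+C\ell\big).\tag{13}$$

**Hedged mode.** Take a non-contender $b$, and let its path start at the contender $a$. Put $s=\mu_a-\mu_b$, and let $\hat s$ be the sum of $\hat g$ along the path. By (10), $|\hat s-s|\le\eta\hat s$. The reverse triangle inequality in $\mathbb R^2$ gives
$$e_b=\Big(\sqrt{\hat\Delta_a+\hat s}-\sqrt{\Delta_a+s}\Big)^2\le e_a+\big(\sqrt{\hat s}-\sqrt s\big)^2\le e_a+2\eta^2\Delta_b .$$
The best arm is a contender, so Lemma 1(ii) and (12) imply
$$\mathbb EF(e,v^0)\le C\hat H/B+C\eta^2T^*.$$
Combine this with (11), (12), Lemma 2 and Lemma 1(i). Since $\eta\le t\le1/2$, the expected regret of Steps 2–4 is at most
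$$T^*\beta(1+Ct)+C\Big(\frac{\beta\hat H}{tB}+wB\Big).\tag{14}$$
If $w=1$, the contender has $e_a=0$ and Price is not called, so the last term is absent.

Suppose $w\ge2$, and let $u=\max_bu_i(b)\ge1$. Each contender $a$ in the support has a child $b$ with $g_a=g_{ab}\ge g_b$. Each $b$ serves at most $u$ contenders in this way. By (2),
$$\sum_ag_a^{-2}\le(u+1)\sum_{b\notin W_i}g_b^{-2}\le(u+1)(T^*)^2/4.$$
Since $(u+1)w\le4u(w-1)\le4\bar\kappa$, inequality (10) gives $w\hat H\le2\bar\kappa(T^*)^2$.

Now use the choice of $B$, together with $\bar\kappa\le t^3\beta$ and $w\le2\bar\kappa$:
$$\frac{\beta\hat H}{tB}+wB\le2\sqrt{\beta w\hat H/t}+w\le CT^*t\beta .$$
So (14) is at most $T^*(\beta+Ct\beta)$. We have $t\beta\le2\sqrt{\ell\beta}+\bar\kappa^{1/3}\beta^{2/3}$. Also $\bar\kappa\le L$, which gives $\bar\kappa^{1/3}\ell^{2/3}\le\sqrt{L\ell}+\ell$. Hence (14) is at most
$$T^*\big(L+C_1\bar\kappa^{1/3}L^{2/3}+C\sqrt{L\ell}+C\ell\big)\tag{15}$$
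for a universal $C_1\ge2$. The derivation used only $\bar\kappa\le L/8$, so this $C_1$ can be used to choose the mode. That choice selects the smaller of the leading terms in (13) and (15).

### C.5 Summing Over Epochs

Each pull has regret at most $1$. By (9), epochs whose good event fails contribute at most $\sum_kp_kP_k\le1$ to the expected regret. Epochs after $k^*$ contribute at most $\sum_{k>k^*}p_{k-1}P_k\le1$.

Among the remaining epochs, Step 1 contributes at most $CKT^*\Lambda$, or $CT^*\Lambda^2$ for best-$m$ identification. At most one of these epochs proceeds beyond Step 1, because RAHE then stops. Its conditional expected regret in Steps 2–4 is bounded by (13) or (15), with $\ell\le C\Lambda$. Adding these contributions proves Theorem 2. ∎
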